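# Range Search by Random Projections: Recall and Precision from One Generating Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sperling, Jin, Rayvych, Li and Yi detect similar documents by replacing a high dimensional range search with $m$ one dimensional searches along random directions. Their main theorem says that the largest of the $m$ projections of a vector is unlikely to be very large (*recall*) or very small (*precision*). Their proof uses the inequalities of Bernstein and Talagrand. The shortest alternative we know uses a generating function for recall and a separate fourth moment argument for precision. We show that the separate argument is unnecessary. Markov's inequality gives recall from a real value of the generating function and precision from one imaginary value. The proof takes a few lines and treats Gaussian and Rademacher directions together. It also shows that $m\ge 4\ln(1/\delta)$ directions suffice for the precision bound, with no unspecified constants and no error terms depending on the dimension.

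## 1. INTRODUCTION

We begin with the guarantee to be proved, and then explain the observation that shortens its proof.

### 1.1 Range Search by Random Projections

In the method of Sperling et al. [12], a document is a vector $\mathbf x\in\mathbb R^d$ of character counts. It is similar to a query $\mathbf q$ when the Euclidean distance $|\mathbf x-\mathbf q|$ is small. The method retains $\mathbf x$ if it is close to $\mathbf q$ along each of $m$ random directions $\mathbf u_k$. This is justified by the estimate

$$\frac{|\mathbf x-\mathbf q|}{2\sqrt d}\le\max_{1\le k\le m}|(\mathbf x-\mathbf q)^\top\mathbf u_k|\le\frac{\tau|\mathbf x-\mathbf q|}{\sqrt d},$$

which holds with high probability for suitable $m$ and $\tau$. Its Gaussian version consists of Theorem 1, Corollary 2 and Theorem 3 of [12]. Its Rademacher version, which concerns the algorithm used in their experiments, consists of Theorems 4 and 5.

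### 1.2 One Generating Function

After rescaling, a projection is a sum $S=\sum_j a_j\xi_j$, where $\sum_j a_j^2=1$ and the $\xi_j$ are independent standard Gaussians or independent random signs. The main task is to keep $\Pr(|S|\le1/2)$ away from $1$ for signs, whatever the weights are.

For signs, the usual proof of recall already computes $\mathrm E e^{zS}=\prod_j\cosh(za_j)$. At $z=i\pi/2$ this becomes a product of cosines. Since $|a_j|\le1$, no factor is negative, and a termwise estimate shows that $\cos(\pi S/2)$ has mean below $0.3$. But $\cos(\pi S/2)$ exceeds $0.7$ whenever $|S|\le1/2$, and it is never below $-1$. So that event has probability at most $1.3/1.7$. This is the whole argument for precision.

Section 2 credits earlier work. Section 3 states the results and matches them with those of [12]. Section 4 compares the proofs, and Section 5 concludes. The proofs are in the appendices.

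## 2. RELATED WORK

Three lines of work are relevant: Gaussian estimates, lower bounds for sums of signs, and characteristic functions.

**Gaussian estimates** Our proof of recall is the standard exponential moment argument of Chernoff and Hoeffding [7], and we claim nothing new for it. For Gaussian directions alone, precision is also immediate, because $S$ has a bounded density. This underlies the maximum estimator of a matrix norm in [6, Lemma 4.1]; see also [1]. The density argument does not apply to signs, where $S$ can vanish with probability $1/2$. Our simplification concerns the signs, and it includes the Gaussian case at no extra cost.

**Lower bounds for sums of signs** The standard tool is the Paley–Zygmund inequality [11], combined with $\mathrm ES^4\le3$. The closest work to ours is that of Pacuk et al. [10, Lemma 1], who use this combination to bound the false positive probability of a random projection. It remains the usual elementary argument; see [2, Appendix A.6] for a recent instance. One can instead start from Szarek's inequality $\mathrm E|S|\ge1/\sqrt2$, as in [10, Lemma 2]. Tang and Tkocz [13] recently gave a short proof of that inequality through the third moment. A third route stops the partial sums when they first leave an interval [3, Lemma 3.4]. Each route requires an argument separate from the one for recall.

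**Characteristic functions** Bounding the probability of an interval by a characteristic function is a classical idea, found in Lévy's truncation inequality and in Esseen's inequality [4]. The product of cosines is central to Haagerup's work on Khintchine's inequality [5]. Keller and Klein [9] and Dvořák and Klein [3, Section 3.3.1] use the Gaussian bound on this product within Prawitz's smoothing inequality. These arguments integrate over a range of frequencies. Cosines of random projections also appear in the norm estimator of Kane, Nelson and Woodruff [8]. Our ingredients are therefore known. Our contribution is the observation that one frequency proves the guarantee of [12], without smoothing and without separating large weights from small ones.

## 3. GUARANTEES FOR HIGH DIMENSIONAL RANGE SEARCH

We fix notation, state the estimate for one vector, and then derive the guarantees for the search.

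Let $\mathcal D\subset\mathbb R^d$ be a set of $N$ points, and let $\mathbf q$ be a query. Both are fixed before the directions are drawn. For $r>0$, put $\mathcal D(r,\mathbf q)=\{\mathbf x\in\mathcal D:|\mathbf x-\mathbf q|\le r\}$. The directions $\mathbf u_1,\dots,\mathbf u_m$ are independent. They have distribution $\mathcal N(0,I/d)$ in the *Gaussian* case and are uniform on $\{\pm1/\sqrt d\}^d$ in the *Rademacher* case. Define

$$M(\mathbf v)=\sqrt d\,\max_{1\le k\le m}|\mathbf v^\top\mathbf u_k|.$$

With threshold factor $\tau$, Algorithms 1 and 2 of [12] return

$$\widehat{\mathcal D}_\tau(r,\mathbf q)=\{\mathbf x\in\mathcal D:M(\mathbf x-\mathbf q)\le\tau r\}.$$

The three results below hold in both cases and in every dimension.

**THEOREM 1.** *For every $\mathbf v\ne0$, $m\ge1$ and $\tau>0$,*

$$\Pr\big(M(\mathbf v)\ge\tau|\mathbf v|\big)\le2me^{-\tau^2/2},\tag{1}$$

$$\Pr\big(M(\mathbf v)\le|\mathbf v|/2\big)\le(13/17)^m\le e^{-m/4}.\tag{2}$$

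Appendix A gives the proof. Substituting the parameters of [12] gives the guarantees in their original form.

**COROLLARY 2.** *Let $0<\delta<1$ and $C_1,C_2,K_1\ge1$.*

*(a) Suppose that $n=|\mathcal D(r,\mathbf q)|\ge1$. With probability at least $1-m\delta$,*

$$\max_{\mathbf x\in\mathcal D(r,\mathbf q)}\ \max_{1\le k\le m}|(\mathbf x-\mathbf q)^\top\mathbf u_k|\le\frac r{\sqrt d}\left(C_1\ln\frac{2n}\delta+C_2\sqrt{\ln\frac{2n}\delta}\right).$$

*(b) Suppose that $m\ge4\ln(1/\delta)$, which holds in particular if*

$$m\ge64K_1\left(C_1\ln\frac2\delta+C_2\sqrt{\ln\frac2\delta}\right).$$

*Then for each $\mathbf x$, with probability at least $1-\delta$,*

$$\max_{1\le k\le m}|(\mathbf x-\mathbf q)^\top\mathbf u_k|\ge\frac{|\mathbf x-\mathbf q|}{2\sqrt d}.$$

Appendix B gives the substitution. Table 1 matches the corollary with each statement of [12]. In the Rademacher rows, $C_1=2$ and $C_2=\sqrt2$.

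**Table 1: Failure probabilities, where $\eta=c\,d^{-3}\ln d$ is the error term of [12]**

| Statement in [12] | Directions | Bound in [12] | Corollary 2 |
|---|---|---|---|
| Theorem 1 (recall, $m=1$) | Gaussian | $\delta+\eta$ | $\delta$ |
| Corollary 2 (recall) | Gaussian | $m\delta+\eta$ | $m\delta$ |
| Theorem 3 (precision) | Gaussian | $(m+1)\delta+m\eta$ | $\delta$ |
| Theorem 4 (recall, $m=1$) | Rademacher | $\delta$ | $\delta$ |
| Theorem 5 (recall) | Rademacher | $2m/d^3$ (see below) | $m\delta$ |
| Theorem 5 (precision) | Rademacher | $(m+1)\delta$ | $\delta$ |

**Remark (the constants).** The unspecified constants of [12] are at least $1$, as the corollary assumes. Their Theorem 6 takes the square root of $K_1\sigma^2\ln(K_1/\delta)$ for all $\delta<1$, which forces $K_1\ge1$. Their Gaussian constants satisfy $C_1=6K_2$ and $C_2\ge\sqrt{6K_2}$, where $3K_2$ is required to bound $d$ standard Gaussians in absolute value with high probability. This requires $K_2\ge1/6$, since even one standard Gaussian leaves $[-1/2,1/2]$ with probability above $0.6$.

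**Remark (the term $2m/d^3$).** The first half of Theorem 5 in [12] has $\delta$ in its threshold but not in its probability, and it cannot hold for unrelated $\delta$ and $d$. To see this, fix $\delta$ and take $m=r=1$, $\mathbf q=0$ and $\mathcal D=\{(1,\dots,1)/\sqrt d\}$. By the central limit theorem the failure probability has a positive limit as $d\to\infty$, whereas $2/d^3\to0$.

Corollary 2(a) gives the printed bound for $\delta\le2/d^3$. More generally, put $L=\ln(2n/\delta)$. The printed threshold $\tau=2L+\sqrt{2L}$ satisfies $\tau^2/2\ge2L^2+L$, so (1) bounds the failure probability by $m\delta e^{-2L^2}$. The printed bound thus holds whenever $\delta e^{-2L^2}\le2/d^3$. This includes the values $d=62$ and $\delta=0.1$ used in [12].

The precision statements in Theorems 3 and 5 of [12] concern a single point $\mathbf x$, as does Corollary 2(b). A union bound extends them to the database.

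**COROLLARY 3.** *Let $0<\delta<1$, $m\ge4\ln(N/\delta)$ and $\tau=\sqrt{2\ln(2mN/\delta)}$. With probability at least $1-2\delta$, for all $r>0$ simultaneously,*

$$\widehat{\mathcal D}_{1/2}(r,\mathbf q)\subseteq\mathcal D(r,\mathbf q)\subseteq\widehat{\mathcal D}_\tau(r,\mathbf q)\subseteq\mathcal D(2\tau r,\mathbf q).$$

Appendix C gives the proof.

**Remark (dependence on $N$).** Appendix B of [12] writes a supremum over $\mathcal D$. However, precision cannot hold for all points at once with $m$ depending on $\delta$ alone. Take $\mathbf q=0$ and $d>m$. Some unit vector is orthogonal to all the directions. If $\mathcal D$ is an $\varepsilon$-net of the unit sphere, it therefore contains a point with $M(\mathbf x)\le\varepsilon\sqrt d\max_k|\mathbf u_k|$. This is below $1/2$ with probability tending to $1$ as $\varepsilon\to0$.

For signs, the order $\ln N$ is necessary. Take $d=2^m+1$ and $\mathcal D=\{(\mathbf e_i-\mathbf e_j)/\sqrt2:i<j\}$, so that $N\le4^m$. Two coordinates receive the same $m$ signs, and hence $M$ always vanishes at a point of $\mathcal D$.

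## 4. COMPARISON OF PROOFS

The proof in [12] truncates the Gaussian coordinates, applies Bernstein's inequality, and feeds the result into Talagrand's inequality for the mean squared projection. The proof for multiple Rademacher directions is omitted there.

A more demanding benchmark is Hoeffding's argument together with the Paley–Zygmund argument of [10]. This is the simplest earlier route we know that covers signs. After proving recall from the generating function, it makes a fresh start. It computes $\mathrm ES^2=1$ and counts pairings in a fourfold sum to obtain $\mathrm ES^4\le3$. It then truncates and applies the Cauchy–Schwarz inequality:

$$\tfrac34\le\mathrm E\big[S^2\mathbf 1_{|S|>1/2}\big]\le\sqrt{3\Pr(|S|>1/2)}.$$

Our proof drops both moment computations, the truncation and the Cauchy–Schwarz step. It reuses the product formula and Markov's inequality, and adds only the bound $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$. The benchmark is already short, so the main gain is that one argument replaces two. Table 2 shows that the constant also improves.

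**Table 2: Elementary routes to precision for signs**

| Route | Needed beyond the proof of recall | Bound on $\Pr(\lvert S\rvert<1/2)$ |
|---|---|---|
| First moment [10, 13] | Szarek's inequality, second moment, Paley–Zygmund | $1-(1/\sqrt2-1/2)^2\approx0.96$ |
| Fourth moment [10, 11] | Second and fourth moments, Paley–Zygmund | $13/16\approx0.81$ |
| Stopped walk [3] | Split on the largest weight, stopped second moment, symmetry | $11/14\approx0.79$ |
| Appendix A | $\cos y\le e^{-y^2/2}$ | $13/17\approx0.76$ |

We do not claim the best constant. The computer-assisted estimates in [3] give a smaller one.

## 5. CONCLUSION

The recall and precision guarantees of [12] both follow from Markov's inequality and one generating function, evaluated on the real and imaginary axes. The argument is the same for Gaussian and Rademacher directions. It removes the unspecified constants and the dimension-dependent error terms, and it controls a database of $N$ points with $\lceil4\ln(N/\delta)\rceil$ directions.

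## APPENDIX

### A: Proof of Theorem 1

PROOF. Put $\mathbf a=\mathbf v/|\mathbf v|$ and $S=\sqrt d\,\mathbf a^\top\mathbf u_1$. Then $M(\mathbf v)/|\mathbf v|$ is the maximum of $m$ independent copies of $|S|$. For complex $z$, independence of the coordinates gives

$$\mathrm Ee^{zS}=\prod_{j=1}^d\cosh(za_j)\quad\text{(Rademacher)},\qquad\mathrm Ee^{zS}=e^{z^2/2}\quad\text{(Gaussian)}.$$

Integrating $\tanh y\le y$ and $\tan y\ge y$ from $0$, and using evenness, gives

$$\cosh y\le e^{y^2/2}\quad(y\in\mathbb R),\qquad0\le\cos y\le e^{-y^2/2}\quad(|y|\le\pi/2).$$

Take $z=\pm\tau$ and $z=i\pi/2$. Since $\sum_ja_j^2=1$, and so $|a_j|\le1$, we obtain in both cases

$$\mathrm Ee^{\pm\tau S}\le e^{\tau^2/2},\qquad\mathrm E\cos(\pi S/2)\le e^{-\pi^2/8}.$$

Markov's inequality, applied to the nonnegative variables $e^{\pm\tau S}$ and $1+\cos(\pi S/2)$, now yields

$$\Pr(|S|\ge\tau)\le2e^{-\tau^2/2},\qquad\Pr\big(|S|\le\tfrac12\big)\le\frac{1+e^{-\pi^2/8}}{1+\cos(\pi/4)}<\frac{1.3}{1.7}<e^{-1/4}.$$

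A union bound over the $m$ copies gives (1), and their independence gives (2). □

### B: Proof of Corollary 2

PROOF. Both conclusions are trivial for $\mathbf x=\mathbf q$, so we consider only the other points.

(a) Put $L=\ln(2n/\delta)$. Apply (1) with $\tau=\sqrt{2L}$ to $\mathbf x-\mathbf q$ for each $\mathbf x\in\mathcal D(r,\mathbf q)$. Outside an event of probability at most $2mne^{-L}=m\delta$, all these points satisfy $M(\mathbf x-\mathbf q)\le r\sqrt{2L}$. This suffices, because $L>\ln2>1/4$ gives

$$\sqrt{2L}\le\tfrac32\sqrt L\le L+\sqrt L\le C_1L+C_2\sqrt L.$$

(b) By (2), the failure probability is at most $e^{-m/4}\le\delta$. □

### C: Proof of Corollary 3

PROOF. With the stated parameters, the bounds (1) and (2) are each at most $\delta/N$. Hence, with probability at least $1-2\delta$, every $\mathbf x\in\mathcal D$ satisfies

$$\tfrac12|\mathbf x-\mathbf q|\le M(\mathbf x-\mathbf q)\le\tau|\mathbf x-\mathbf q|.$$

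This event does not depend on $r$. The left inequality gives the first and third inclusions, and the right inequality gives the second. □
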